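# A disturbance threshold for the compatibility of random measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which property of individual quantum measurements decides whether they are compatible in generic relative position. For a broad class of measurements, the answer is whether their minimal disturbances add up to less than one. If the sum exceeds one by a fixed margin, a fixed number of independently Haar-rotated POVMs with subexponentially many outcomes are incompatible with high probability. We prove a converse for strongly asymptotically free POVMs whose effects are equally distributed, suitably bounded and fine-grained. A sum below one by a fixed margin makes them compatible up to a small amount of white noise, and exactly compatible if the normalized effects are also bounded below. As an application, we locate the threshold for random induced POVMs in the large-dimension limit, when the number of outcomes or of measurements is large. For two POVMs with many outcomes, noise-robust incompatibility sets in when the ratio of system to ancilla dimension exceeds approximately 1.69. The bounds in the literature were 0.17 and 8.

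## 1. Introduction and main results

### 1.1. Introduction

Quantum measurements are compatible when they are the marginals of a single measurement. The failure of this property underlies steering and Bell nonlocality [GHK+23]. Compatibility can be decided by a semidefinite program, but closed-form criteria are rare. Most concern qubits or highly structured projective measurements, such as mutually unbiased bases [DSFB19] and their higher-order analogues [DF26].

Heinosaari, Jivulescu and Nechita [HJN20] tested the standard criteria on random induced POVMs. Bluhm, Lancien and Nechita [BLN25] then showed that several ensembles of random measurements are nearly maximally incompatible, largely by using witnesses proportional to the effects. For non-projective measurements, the necessary and the sufficient conditions obtained in these works are far apart. They also involve unrelated features of the measurements, such as second moments, smallest eigenvalues and Jordan products.

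This suggests a question that does not refer to any particular ensemble. Take several measurements and rotate them independently at random, so that no special relation between them survives. *Is there one number attached to each measurement that decides whether the family is compatible?* We show that, for the class described below, there is. It is the least disturbance that the measurement must cause, and the family can afford a total disturbance of one.

### 1.2. Main results

Let $\operatorname{tr}=\frac1d\operatorname{Tr}$. The *disturbance* of a POVM $M=(M_i)_{i\in[k]}$ on $\mathbb C^d$ is
$$D(M):=1-\sum_{i\in[k]}\big(\operatorname{tr}\sqrt{M_i}\big)^2 .$$
The sum is the entanglement fidelity of the Lüders channel of $M$. No other instrument implementing $M$ has a larger one; see [Ban01, Bar02] and [OSU26, Theorem 1].

Our first result assumes nothing about the structure of the measurements. It is an informal version of Theorem 3.6.

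**Theorem.** *Fix $g$ and $\delta>0$. Let $M_1,\dots,M_g$ be POVMs on $\mathbb C^d$ with $e^{o(d)}$ outcomes and $\sum_xD(M_x)\ge1+\delta$. After independent Haar rotations, they are incompatible with probability $1-e^{-\Omega(d)}$.*

The converse concerns families that converge strongly to free POVMs $m_1,\dots,m_g$. We call a POVM *balanced* if its effects all have the same spectral distribution. Definition 2.2 introduces two further parameters. The amplitude $b$ measures the distance of the effects from $1/k$. The coarseness $\eta$ is small when partial sums of the effects, and of their square roots, are close to scalars. We write $\tau$ for the compatibility degree, so that $1-\tau$ is the amount of white noise needed to make the family compatible. The following is Theorem 4.3.

**Theorem.** *Suppose that the free limits $m_x$ are balanced, with $\sum_xD(m_x)\le1-\delta$, $\sum_xb(m_x)^2\le K$ and $\max_x\eta(m_x)\le\eta$. Then*
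$$\liminf_{d\to\infty}\tau(M_1,\dots,M_g)\ge1-C(\delta,K)\sqrt\eta .$$
*If moreover $k_xm_{i|x}\ge\delta$ for all $i,x$ and $\eta\le\eta_0(\delta,K)$, the POVMs are compatible for large $d$.*

The constants depend neither on the number of measurements nor on the numbers of outcomes $k_x$. Up to a small correction, the joint measurement is explicit:
$$J_{i_1,\dots,i_g}\ \propto\ \Big(\sum_{x=1}^g\operatorname{tr}\big(M_{i_x|x}^{1/2}\big)\,M_{i_x|x}^{-1/2}-(g-1)I\Big)^{-2}.\tag{1}$$

We apply these results to $g$ independent induced POVMs with $k$ outcomes and ancilla dimension $n$, in the limit $d\to\infty$ with $d/(kn)\to c$. Let $\mu_\lambda$ be the Marchenko–Pastur law with mean $1$ and variance $\lambda$, and define $\lambda_g$ by
$$\Big(\int\sqrt s\,d\mu_{\lambda_g}(s)\Big)^2=1-\frac1g .\tag{2}$$
One has $\lambda_2\approx1.69$, $\lambda_3\approx1.14$, $\lambda_g<1$ for $g\ge4$, and $\lambda_g\sim4/g$. The following is Theorem 5.3.

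**Theorem.** *Fix $\varepsilon\in(0,1)$ and let $\max(g,k)$ be large enough. With probability tending to $1$ as $d\to\infty$, the induced POVMs*

- *are incompatible if $(k-1)c\ge(1+\varepsilon)\lambda_g$;*
- *satisfy $\tau\ge1-\varepsilon$ if $(k-1)c\le(1-\varepsilon)\lambda_g$;*
- *are compatible if $(k-1)c\le(1-\varepsilon)\min(1,\lambda_g)$.*

For $g\ge4$ this locates the threshold for exact compatibility. For $g=2,3$ it locates the threshold for compatibility up to vanishing noise. In Theorem 5.4 we also compute the limit of $\tau$ for every fixed $g$ and every ratio $d/n$, as $d\to\infty$ and then $k\to\infty$.

### 1.3. Organization of the paper

Section 2 contains the definitions and the random matrix results that we use. Section 3 proves incompatibility above the threshold, and Section 4 constructs the joint measurement below it. Section 5 treats induced POVMs, and Section 6 lists open questions.

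## 2. Preliminaries

### 2.1. Notation

We write $[k]=\{1,\dots,k\}$. Throughout, $(\mathcal A,\operatorname{tr})$ is a unital $C^*$-algebra with a faithful tracial state, $\|\cdot\|$ is the operator norm, and $\|y\|_2^2=\operatorname{tr}(y^*y)$. An element is *centered* if its trace vanishes. We write $w>0$ for positive and invertible. Scalars are identified with multiples of the identity.

### 2.2. Measurement incompatibility

A POVM is a finite tuple of positive elements summing to $1$. The definition of $D$ makes sense in any $(\mathcal A,\operatorname{tr})$. POVMs $M_x=(M_{i|x})_{i\in[k_x]}$, $x\in[g]$, are *compatible* if there is a POVM $(J_f)$, indexed by $f\in\prod_x[k_x]$, with $\sum_{f:f(x)=i}J_f=M_{i|x}$. Following [BLN25], we set
$$M^{(t)}_{i|x}=tM_{i|x}+\frac{1-t}{k_x},\qquad \tau(M)=\max\{t\in[0,1]:M_1^{(t)},\dots,M_g^{(t)}\text{ are compatible}\}.$$
Note that $\tau(M)\ge t\,\tau(M^{(t)})$ for $t\in[0,1]$.

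Let $w_{i|x}$ be Hermitian matrices. If the POVMs have a joint measurement $J$, then
$$\sum_{x,i}\operatorname{tr}(w_{i|x}M_{i|x})=\sum_f\operatorname{tr}\Big(J_f\sum_xw_{f(x)|x}\Big)\ge\min_f\lambda_{\min}\Big(\sum_xw_{f(x)|x}\Big).\tag{3}$$
A violation of (3) therefore witnesses incompatibility; see [CHT19] and [BLN25, Proposition 2.7].

### 2.3. Models of random measurements

A tuple of $d\times d$ matrices *converges strongly* to a tuple in $\mathcal A$ if the normalized trace and the norm of every $*$-polynomial converge as $d\to\infty$. Strong convergence is preserved by continuous functional calculus. We suppress the dependence on $d$.

**Definition 2.1.** Fix $g$ and $k_1,\dots,k_g$. POVMs $M_1,\dots,M_g$ on $\mathbb C^d$ are *strongly asymptotically free* if their effects jointly converge strongly to those of POVMs $m_1,\dots,m_g$ that generate free subalgebras of $\mathcal A$.

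**Definition 2.2.** Let $m$ be a POVM with $k$ outcomes and put $a_i=km_i$. It is *balanced* if the $a_i$ all have the same spectral distribution. Its *amplitude* and *coarseness* are
$$b(m)=\max_i\|a_i-1\|,\qquad \eta(m)=\max_{S\subseteq[k]}\ \max_{p\in\{1/2,\,1\}}\Big\|\frac1k\sum_{i\in S}\big(a_i^p-\operatorname{tr}a_i^p\big)\Big\|.$$

Our first model is the *randomly rotated* family $(U_xM_{i|x}U_x^*)_i$, where the $M_x$ are deterministic and the $U_x$ are independent Haar unitaries.

Our second model is the *induced* POVM $M_i=V^*(|i\rangle\langle i|\otimes I_n)V$, where $V:\mathbb C^d\to\mathbb C^k\otimes\mathbb C^n$ is a Haar isometry. By [HJN20, Theorem 5.9], it has the same law as
$$M_i=\tfrac1k\,\overline W^{-1/2}W_i\,\overline W^{-1/2},\qquad \overline W=\tfrac1k\sum_iW_i,\qquad W_i=\tfrac1nX_i^*X_i,\tag{4}$$
where the $X_i$ are independent $n\times d$ matrices with i.i.d. standard complex Gaussian entries.

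We use three known results.

**Proposition 2.3.**

1. [CM14, Theorem 1.4] *If a deterministic tuple converges strongly, then almost surely it does so jointly with independent Haar unitaries. The limits of the latter are free Haar unitaries, free from the limit of the tuple.*
2. [CDM07], [CM14] *If $d/n\to\lambda\in(0,\infty)$, finitely many independent Wishart matrices $W_i$ almost surely converge strongly to free elements with law*
$$\mu_\lambda=\max(0,1-1/\lambda)\,\delta_0+\frac{\sqrt{(s_+-s)(s-s_-)}}{2\pi\lambda s}\mathbf 1_{[s_-,s_+]}(s)\,ds,\qquad s_\pm=(1\pm\sqrt\lambda)^2.$$
3. [MM13, Corollary 17] *Let $\psi:U(d)^g\to\mathbb R$ be $1$-Lipschitz for the $\ell_2$-sum of the unnormalized Hilbert–Schmidt distances. Then $\mathbf P(\psi\le\mathbf E\psi-r)\le e^{-c_0dr^2}$ for all $r>0$, where $c_0>0$ is an absolute constant.*

By the first item, independent rotations of a jointly strongly convergent family are almost surely strongly asymptotically free. By the second item and (4), so are independent induced POVMs when $d/(kn)\to c\in(0,1)$.

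*Proof strategy.* Both directions use the operator in parentheses in (1). A triangular factorization shows that it is positive in the free limit, which makes it a witness. The same factorization shows that it is invertible when the disturbances sum to less than one, and lets us compute the marginals of its inverse square.

## 3. Incompatibility of randomly rotated measurements

### 3.1. General facts: a factorization in the free product

Let $\mathcal A$ be generated by free unital $C^*$-subalgebras $\mathcal A_1,\dots,\mathcal A_g$. It acts faithfully on $\mathcal H=L^2(\mathcal A,\operatorname{tr})$. Let $Q_x$ be the projection onto the closed span of the alternating products of centered elements whose first factor lies in $\mathcal A_x$. The $Q_x$ are mutually orthogonal. For each $x$ there is an identification
$$\mathcal H\cong L^2(\mathcal A_x)\otimes(1-Q_x)\mathcal H,$$
under which $y\in\mathcal A_x$ acts as $y\otimes I$ and $1-Q_x=|1\rangle\langle1|\otimes I$; see [VDN92].

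Given centered elements $y_x\in\mathcal A_x$, not necessarily self-adjoint, define
$$L_x=y_x(1-Q_x)=|y_x\rangle\langle1|\otimes I,\qquad R_x=(1-Q_x)y_x=|1\rangle\langle y_x^*|\otimes I,\qquad B_x=Q_xy_xQ_x-L_xR_x.$$
Put $L=\sum_xL_x$, $R=\sum_xR_x$ and $B=1+\sum_xB_x$. Since $y_x$ is centered,
$$L_x=Q_xL_x(1-Q_x),\qquad R_x=(1-Q_x)R_xQ_x,\qquad B_x=Q_xB_xQ_x.\tag{5}$$
In particular $\|L\|^2,\|R\|^2\le\sum_x\|y_x\|_2^2$. Writing $\sum_xy_x=L+R+\sum_xQ_xy_xQ_x$ gives Voiculescu's inequality [Voi86]:
$$\Big\|\sum_xy_x\Big\|\le\max_x\|y_x\|+2\Big(\sum_x\|y_x\|_2^2\Big)^{1/2}.\tag{6}$$

The rest of this subsection is a form of the classical resolvent calculus for sums of free variables [Haa97, Leh99, Leh01]. We include proofs because we need the individual factors.

**Lemma 3.1.** *We have $1+y_x=(1+L_x)(1+B_x)(1+R_x)$. If all $1+y_x$ are invertible, then so is $B$, and*
$$\sum_x(1+y_x)^{-1}-(g-1)=(1-R)B^{-1}(1-L).\tag{7}$$

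*Proof.* By (5), $L_xB_x=B_xR_x=0$, which gives the first identity. Also $L_x^2=R_x^2=0$. Hence $1+B_x$ is invertible whenever $1+y_x$ is, and
$$(1+y_x)^{-1}=(1-R_x)(1+N_x)(1-L_x),\qquad N_x:=(1+B_x)^{-1}-1=Q_xN_xQ_x.$$
Orthogonality of the $Q_x$ gives $B^{-1}=1+\sum_xN_x$. It also gives $R_uN_x=N_xL_u=R_xL_u=0$ for $u\ne x$. The right-hand side of (7) therefore expands to $1+\sum_x\big((1+y_x)^{-1}-1\big)$. ∎

Define
$$\Delta(y)=\sum_x\frac{\|y_x\|_2^2}{1+\|y_x\|_2^2}.$$

**Lemma 3.2.** *If $\Delta=\Delta(y)<1$, then $1-L$ and $1-R$ are invertible. Their inverses have norm at most $(1-\Delta)^{-1/2}(1-\sqrt\Delta)^{-1}$.*

*Proof.* Let $D_x$ be the $x$-th term of $\Delta$ and put $T=1-\sum_xD_xQ_x$. Then $1-\Delta\le T\le1$. Since $L_x^*L_x=\|y_x\|_2^2(1-Q_x)$ and $(1-D_x)\|y_x\|_2^2=D_x$,
$$L^*TL=\sum_xD_x(1-Q_x)=\Delta-\sum_xD_xQ_x\le\Delta T.$$
Iterating gives $\|L^p\|^2\le\Delta^p/(1-\Delta)$, and we sum the Neumann series. The same argument with $y_x^*$ in place of $y_x$ applies to $R^*$. ∎

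**Corollary 3.3.** *If $w_x\in\mathcal A_x$ satisfy $w_x>0$ and $\operatorname{tr}w_x^{-1}\le r$, then $\sum_xw_x\ge(g-1)/r$.*

*Proof.* Put $h_x=w_x^{-1}/\operatorname{tr}w_x^{-1}$ and $y_x=h_x-1$. Then $R_x=L_x^*$ and $1+B_x=(1-L_x)h_x(1-L_x)^*>0$, so $B>0$. By (7), $\sum_xh_x^{-1}\ge g-1$. Finally, $w_x\ge h_x^{-1}/r$. ∎

### 3.2. Infinite-dimensional results

In view of Corollary 3.3, we should minimize $\operatorname{tr}(w_iM_i)$ subject to $\operatorname{tr}w_i^{-1}=1$. The infimum is $(\operatorname{tr}\sqrt{M_i})^2$, a special case of Alberti's formula for the fidelity [Alb83]. We use a regularized minimizer. For $\varepsilon>0$ and $s_i=\operatorname{tr}\sqrt{M_i}$, let
$$w_i=(1+\varepsilon)s_i\big(\sqrt{M_i}+\varepsilon s_i\big)^{-1},$$
with $w_i=1$ if $M_i=0$. Then
$$0<w_i\le1+1/\varepsilon,\qquad \operatorname{tr}w_i^{-1}=1,\qquad \sum_i\operatorname{tr}(w_iM_i)\le(1+\varepsilon)(1-D(M)).\tag{8}$$
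If $\sum_xD(M_x)\ge1+\delta$ and $\varepsilon=\delta/(2g)$, it follows that
$$\sum_{x,i}\operatorname{tr}(w_{i|x}M_{i|x})\le(1+\varepsilon)(g-1-\delta)<g-1-\varepsilon.\tag{9}$$

**Proposition 3.4.** *Let $M_1,\dots,M_g$ be strongly asymptotically free, with limits satisfying $\sum_xD(m_x)>1$. Then they are incompatible for all large $d$.*

*Proof.* Construct the $w_{i|x}$ from the limit POVMs, and write $w_{i|x}=\varphi_{i|x}(m_{i|x})$ with $\varphi_{i|x}$ continuous on $[0,1]$. Use the matrices $\varphi_{i|x}(M_{i|x})$ in (3). By (9), the left-hand side converges to a number below $g-1$. By Corollary 3.3, the right-hand side converges to a number at least $g-1$. ∎

### 3.3. Finite-dimensional results

For randomly rotated POVMs, no limit is needed and the number of outcomes may grow. The key step is a uniform matrix version of Corollary 3.3.

**Lemma 3.5.** *Given $g$, $\Lambda$ and $\varepsilon>0$, there are $c_1>0$ and $d_0$ with the following property. If $d\ge d_0$ and $w_1,\dots,w_g\in M_d(\mathbb C)$ satisfy $0<w_x\le\Lambda$ and $\operatorname{tr}w_x^{-1}=1$, then*
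$$\mathbf P\Big(\sum_xU_xw_xU_x^*\ge g-1-\varepsilon\Big)\ge1-e^{-c_1d}.$$

*Proof.* We reduce to finitely many spectra. Let $\theta=\varepsilon/(4g)$ and fix an integer $N\ge\theta^{-2}$. We may assume that $w_x$ is diagonal with non-decreasing entries. For $s\in(0,1]$, let $q_x(s)$ be its $\lceil sd\rceil$-th entry, so that $\int_0^1ds/q_x(s)=1$. Put
$$v_{0,x}=0,\qquad v_{j,x}=\theta\lfloor q_x(j/N)/\theta\rfloor\quad(1\le j<N).$$
Let $w_x'$ be the diagonal matrix whose $r$-th entry is $v_{j,x}$ when $j/N<r/d\le(j+1)/N$. Then $w_x'\le w_x$. Since $q_x$ is non-decreasing,
$$\frac1N\sum_{j=0}^{N-1}\frac1{v_{j,x}+\theta}\le\frac1{N\theta}+\frac1N\sum_{j=1}^{N-1}\frac1{q_x(j/N)}\le\theta+1.$$

The array $(v_{j,x})$ belongs to a finite set that does not depend on $d$. For a fixed array, the $w_x'$ are fixed combinations of $N$ orthogonal projections whose normalized traces tend to $1/N$. They therefore converge strongly. By Proposition 2.3(1) and Corollary 3.3, the random variable $\psi=\lambda_{\min}(\sum_xU_xw_x'U_x^*)$ converges almost surely to a number at least
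$$\frac{g-1}{1+\theta}-g\theta\ge g-1-\frac\varepsilon2.$$
By bounded convergence, $\mathbf E\psi\ge g-1-3\varepsilon/4$ for $d\ge d_0$, simultaneously for all the arrays. The function $\psi$ is $2\Lambda\sqrt g$-Lipschitz, so Proposition 2.3(3) concludes the proof. ∎

**Theorem 3.6.** *For every $g\ge2$ and $\delta>0$ there are $c_2>0$ and $d_0$ such that the following holds for $d\ge d_0$. Let $M_1,\dots,M_g$ be POVMs on $\mathbb C^d$, each with at most $e^{c_2d}$ outcomes, such that*
$$\sum_xD(M_x)\ge1+\delta.$$
*Then their independent Haar rotations are incompatible with probability at least $1-e^{-c_2d}$.*

*Proof.* Take $\varepsilon=\delta/(2g)$ and rotate the operators $w_{i|x}$ together with the POVMs. Inequality (9) is unaffected. By (8), Lemma 3.5 applies to every $f$ with $\Lambda=1+1/\varepsilon$. Put $c_2=c_1/(g+1)$. A union bound over the at most $e^{gc_2d}$ values of $f$ shows that, with probability at least $1-e^{-c_2d}$, the right-hand side of (3) is at least $g-1-\varepsilon$. On this event, (3) is violated. ∎

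Some restriction on the number of outcomes is unavoidable. The covariant rank-one POVM has disturbance $1-1/d$, but a rotation only relabels its outcomes.

## 4. Compatibility of asymptotically free measurements

In this section, $f$ is uniformly distributed on $\prod_x[k_x]$. We write $\mathbb E$ for the average over $f$ and $\mathbb E_x$ for the conditional average given $f(x)$. After rescaling by $\prod_xk_x$, a joint measurement is a positive function $J$ of $f$ with $\mathbb E_xJ=k_xM_{f(x)|x}$ for all $x$.

### 4.1. General facts: correcting an approximate joint measurement

Errors in the marginals can be removed at the cost of white noise. The following variant of the Jordan product construction [Hei13] makes the errors add in quadrature. This is what gives bounds independent of $g$.

**Lemma 4.1.** *Let $A_x$ be Hermitian matrices depending only on $f(x)$, with $\mathbb EA_x=0$. Let $G\ge0$ be a function of $f$, and put*
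$$r=\mathbb EG-1,\qquad e_x=\mathbb E_xG-\mathbb EG-A_x.$$
*Suppose that $\kappa>0$ satisfies $\|r\|\le\kappa$ and $\sum_x\|e_x\|^2\le\kappa^2$ for every $f$. Then there is $J\ge0$ with $\mathbb E_xJ=1+A_x/(1+2\kappa)$ for all $x$.*

*Proof.* Let
$$H=2\kappa-r-\sum_xe_x+\frac1{2\kappa}\sum_{x\ne u}e_xe_u.$$
Completing the square gives
$$H=\frac1{2\kappa}\Big(\kappa-\sum_xe_x\Big)^2+(\kappa-r)+\frac1{2\kappa}\Big(\kappa^2-\sum_xe_x^2\Big)\ge0.$$
The $e_x$ are independent and have mean zero, so $\mathbb E_xH=2\kappa-r-e_x$. Take $J=(G+H)/(1+2\kappa)$. ∎

### 4.2. Averaging over the outcomes

We return to the setting of Section 3.1 and compute the marginals of the inverse of (7).

**Proposition 4.2.** *Let $y_x\in\mathcal A_x$ be centered and depend only on $f(x)$. Suppose that*

1. *$\Delta(y)\le1-\delta$ for every $f$;*
2. *$\|y_x\|\le b_x$ for every $f$, where $\sum_xb_x^2\le K$;*
3. *$\mathbb E|\operatorname{tr}(vy_x)|^2\le\sigma^2\|v\|_2^2$ for all $x$ and $v\in\mathcal A_x$, and $\sum_x\|\mathbb Ey_x\|^2\le\sigma^2$.*

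*Then $\Xi=(1-L)^{-1}B(1-R)^{-1}$ satisfies*
$$\|\mathbb E\Xi-1\|\le C\sigma,\qquad \big\|\mathbb E_x\Xi-\mathbb E\Xi-(y_x-\mathbb Ey_x)\big\|\le C\sigma b_x,$$
*where $C$ depends only on $\delta$ and $K$.*

*Proof.* All constants below depend only on $\delta$ and $K$. Fix $x$, and let $L',R',B'$ be the sums of $L_u,R_u,B_u$ over $u\ne x$. They do not depend on $f(x)$.

*Step 1: small averages.* Since $L_uL_u^*=|y_u\rangle\langle y_u|\otimes I$, the third assumption gives $\mathbb EL_uL_u^*\le\sigma^2Q_u$. It also gives $\|\mathbb EL'\|\le\sigma$. By independence,
$$\mathbb EL'L'^*=(\mathbb EL')(\mathbb EL')^*+\sum_{u\ne x}\big(\mathbb EL_uL_u^*-(\mathbb EL_u)(\mathbb EL_u)^*\big)\le2\sigma^2.$$
Likewise $\mathbb ER'^*R'\le2\sigma^2$. By the Cauchy–Schwarz inequality, every operator-valued function $X$ of $f$ satisfies
$$\|\mathbb E_x(L'X)\|,\ \|\mathbb E_x(XR')\|\le\sqrt2\,\sigma\max_f\|X\|.\tag{10}$$
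In the same way, $\|\mathbb EL_uR_u\|\le\sigma b_u$, so $\|\mathbb EB_u\|\le\sigma(1+b_u)$. The $B_u$ act on orthogonal subspaces, and hence $\|\mathbb EB'\|\le C\sigma$.

*Step 2: isolating the index $x$.* Put $V=(1-L)^{-1}$ and $\tilde V=(1-R)^{-1}$. By Lemma 3.2 and the second assumption, $V$, $\tilde V$, $B$ and $R'$ have norm at most $C$. From $(1-L_x)V=1+L'V$ and $L_x^2=0$, and from the analogous identities for $R$, we get
$$V=(1+L_x)(1+L'V),\qquad \tilde V=(1+\tilde VR')(1+R_x).$$
Insert these in $\Xi=VB\tilde V$. Using $B=1+B_x+B'$ and the first identity of Lemma 3.1, we obtain
$$\Xi=1+y_x+(1+L_x)Z(1+R_x),\qquad Z=B'+L'X+YR',\tag{11}$$
where $X=VB(1+\tilde VR')$ and $Y=B\tilde V$. By Step 1, $\|\mathbb E_xZ\|\le C\sigma$.

*Step 3: the dependence on $f(x)$.* Let a superscript $\circ$ denote the same objects with $y_x$ replaced by $0$. This replacement preserves the assumptions and leaves $L',R',B'$ unchanged. We have
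$$V-V^\circ=VL_xV^\circ,\qquad \tilde V-\tilde V^\circ=\tilde VR_x\tilde V^\circ,\qquad B-B^\circ=B_x.$$
Thus $\|X-X^\circ\|$ and $\|Y-Y^\circ\|$ are at most $Cb_x$. By (10), $\|\mathbb E_x(Z-Z^\circ)\|\le C\sigma b_x$.

The operators $L_x$ and $R_x$ depend only on $f(x)$ and have norm at most $b_x$, while $Z^\circ$ does not depend on $f(x)$. Therefore (11) gives
$$\|\mathbb E_x\Xi-1-y_x-\mathbb EZ^\circ\|\le C\sigma b_x.$$
Subtracting the average over $f(x)$ proves the second claim. The average itself proves the first, because $\|\mathbb Ey_x\|\le\sigma$ and $\|\mathbb EZ^\circ\|\le C\sigma$. ∎

### 4.3. The joint measurement

**Theorem 4.3.** *For $\delta\in(0,1)$ and $K\ge1$ there are $C,\eta_0>0$, depending only on $\delta$ and $K$, such that the following holds. Let $M_1,\dots,M_g$ be strongly asymptotically free, with balanced limits satisfying*
$$\sum_xD(m_x)\le1-\delta,\qquad \sum_xb(m_x)^2\le K.$$
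*Put $\eta=\max_x\eta(m_x)$.*

1. *We have $\liminf_{d\to\infty}\tau(M_1,\dots,M_g)\ge1-C\sqrt\eta$.*
2. *If $k_xm_{i|x}\ge\delta$ for all $i,x$ and $\eta\le\eta_0$, then $M_1,\dots,M_g$ are compatible for all large $d$.*

*Proof.* Let $\mathcal A_x$ be generated by $m_x$, and let $\mathcal A$ be generated by the $\mathcal A_x$. We first assume that all $m_{i|x}$ are invertible. The constants below do not depend on the norms of their inverses.

Write $F_x=1-D(m_x)\ge\delta$, $\Delta=\sum_xD(m_x)$ and $b_x=b(m_x)$. Define
$$a_x=k_xm_{f(x)|x},\qquad \alpha_x=a_x-1,\qquad h_x=\sqrt{a_x/F_x},\qquad \ell_x=h_x-1.$$
Since $m_x$ is balanced, $\operatorname{tr}a_x=1$ and $\operatorname{tr}\sqrt{a_x}=\sqrt{F_x}$. Hence $\alpha_x$ and $\ell_x$ are centered, and $\|\ell_x\|_2^2=1/F_x-1$. It follows that $\Delta(\ell)=\Delta$ for every $f$. Also $\|\sqrt{a_x}-1\|\le b_x$, so $\|\ell_x\|\le2b_x/\sqrt\delta$.

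Fix $t\in[1,2]$. For complex $z$ with $|z|\le1$, put
$$y_x(z)=(1-z)\ell_x+zt\alpha_x.$$

*Step 1: Proposition 4.2 applies to $y(z)$.* We have $\|y_x(z)\|\le Cb_x$, and
$$\Delta(y(z))\le\Delta+\sum_x\big|\,\|y_x(z)\|_2^2-\|\ell_x\|_2^2\,\big|\le1-\delta+C|z|.$$
This is at most $1-\delta/2$ for $|z|\le z_0$, where $z_0=z_0(\delta,K)>0$.

Next let $\theta$ be a scalar function of $f(x)$ with $|\theta|\le1$. Its real and imaginary parts are differences of convex combinations of indicator functions. The definition of $\eta$ thus gives $\|\mathbb E\,\theta y_x(z)\|\le C\eta$. Choosing $\theta$ to cancel the phase of $\operatorname{tr}(vy_x(z))$, we obtain
$$\mathbb E|\operatorname{tr}(vy_x(z))|^2\le C\|v\|_2\,\mathbb E|\operatorname{tr}(vy_x(z))|\le C\eta\|v\|_2^2.$$

Finally, $\mathbb E\alpha_x=0$, and $\mathbb Eh_x^2=1/F_x$ gives $2\,\mathbb E\ell_x=\|\ell_x\|_2^2-\mathbb E\ell_x^2$. So $\|\mathbb Ey_x(z)\|$ is bounded both by $Cb_x^2$ and by $C\eta$. Consequently $\sum_x\|\mathbb Ey_x(z)\|^2\le C\eta$. Proposition 4.2 therefore applies on the disc $|z|\le z_0$, with $\sigma=C\sqrt\eta$.

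*Step 2: marginals.* Let $\Xi(z)$ be the resulting operator. It is holomorphic in $z$, since $L$, $R$ and $B$ are polynomials in $z$. Define
$$G=\Xi(0)+\Xi'(0).$$
For a holomorphic function $\psi$ on the disc, Cauchy's estimate gives $\|\psi(0)+\psi'(0)\|\le(1+1/z_0)\sup\|\psi\|$. Apply this to the two expressions in Proposition 4.2. As $y_x(0)+y_x'(0)=t\alpha_x$, we find
$$\|\mathbb EG-1\|\le C\sqrt\eta,\qquad \|\mathbb E_xG-\mathbb EG-t\alpha_x\|\le C\sqrt\eta\,b_x.\tag{12}$$

*Step 3: positivity.* For $z$ near $0$, Lemma 3.1 gives $\Xi(z)^{-1}=\sum_x(1+y_x(z))^{-1}-(g-1)$. Hence
$$\xi:=\Xi(0)=\Big(\sum_xh_x^{-1}-(g-1)\Big)^{-1}$$
is a self-adjoint element of $\mathcal A$, and
$$\Xi'(0)=\xi\Big(\sum_xh_x^{-1}(t\alpha_x-\ell_x)h_x^{-1}\Big)\xi.$$
Since $\alpha_x-\ell_x=F_xh_x^2-h_x$,
$$\sum_xh_x^{-1}(\alpha_x-\ell_x)h_x^{-1}=\sum_x(F_x-h_x^{-1})=1-\Delta-\xi^{-1}.$$
Moreover, $h_x^{-1}\alpha_xh_x^{-1}=F_x(\alpha_x-\alpha_x^2a_x^{-1})$. Altogether,
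$$G=\xi\Big(1-\Delta+(t-1)\sum_xF_x\big(\alpha_x-\alpha_x^2a_x^{-1}\big)\Big)\xi.\tag{13}$$

For the first assertion we take $t=1$. Then $G=(1-\Delta)\xi^2\ge0$, which is the operator announced in (1).

For the second assertion, $a_x\ge\delta$ and (6) show that the sum in (13) is at least $-3\sqrt K-K/\delta$. We take
$$t=1+\frac{\delta}{3\sqrt K+K/\delta},$$
and again $G\ge0$.

*Step 4: passing to matrices.* For each of the finitely many $f$, approximate $G^{1/2}\in\mathcal A$ in norm by a polynomial $P_f$ in the $m_{i|x}$. Consider the positive matrices $P_f(M)^*P_f(M)$. By (12) and strong convergence, they satisfy the assumptions of Lemma 4.1 for large $d$, with $A_x=t(k_xM_{f(x)|x}-1)$. Here $\kappa$ can be any number larger than $C\sqrt\eta$, provided the approximation is fine enough.

We obtain a joint measurement for $M^{(s)}$ with $s=t/(1+2\kappa)$. If $s>1$, mixing it with the uniform POVM gives a joint measurement for $M$. Thus
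$$\tau(M)\ge\min\Big(1,\frac t{1+2\kappa}\Big)$$
for large $d$. The two choices of $t$ give the two assertions.

It remains to remove the invertibility assumption from the first assertion. For $s<1$, the POVMs $m_x^{(s)}$ are balanced and have invertible effects. Their amplitudes are at most $b_x$, and concavity of the square root gives $D(m_x^{(s)})\le D(m_x)$. Apply the result to them, use $\tau(M)\ge s\,\tau(M^{(s)})$, and let $s\uparrow1$. Since $\eta(m_x^{(s)})\to\eta(m_x)$, the claim follows. ∎

**Remark 4.4.** Small coarseness is needed. Take two independent Haar-random balanced dichotomic PVMs with visibility $t\in(1/\sqrt2,1)$. Their total disturbance is $1-\sqrt{1-t^2}<1$, but they are incompatible with high probability by [BLN25, Corollary 3.6]. No criterion involving only the total disturbance can therefore cover all random measurements.

### 4.4. Comparison to previous work

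The noise content criterion [FHL17] states that POVMs are compatible if
$$\sum_{x,i}\lambda_{\min}(M_{i|x})\ge g-1.$$
The condition $\sum_xD(M_x)\le1$ has the same form, with $\lambda_{\min}(M_{i|x})$ replaced by the larger quantity $(\operatorname{tr}\sqrt{M_{i|x}})^2$. Theorem 4.3 justifies this replacement under its hypotheses, and Proposition 3.4 shows that the resulting threshold cannot be improved.

The idea of building a joint measurement from the operators of a witness is used in [DSFB19, DF26]. There one takes the top eigenspaces of sums of projections, and the marginals are computed from symmetry or from algebraic relations. In our setting the witness is a nonlinear function of the effects, and the marginals come from freeness.

## 5. Compatibility and incompatibility of random induced measurements

We consider $g\ge2$ independent induced POVMs with $k\ge2$ outcomes. We let $d\to\infty$ with $d/(kn)\to c\in(0,1)$, so that $d/n\to\lambda=ck$.

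### 5.1. General facts: the limit POVM

For $t\in[0,1]$, let
$$\Phi(\lambda,t)=\int\sqrt{ts+1-t}\,d\mu_\lambda(s),\qquad \phi(\lambda)=\Phi(\lambda,1).$$

**Lemma 5.1.** *The function $\phi$ decreases strictly and continuously from $1$ to $0$ on $(0,\infty)$. Hence (2) has a unique solution. It satisfies $\lambda_g<1$ exactly when $g\ge4$, and $g\lambda_g\to4$.*

*Proof.* The substitution $s=1+\lambda+2\sqrt\lambda\cos\theta$ gives
$$\phi(\lambda)=\frac2\pi\int_0^\pi\frac{\sin^2\theta\,d\theta}{\sqrt{1+\lambda+2\sqrt\lambda\cos\theta}}.$$
This is the mean of $|v|^{-1}$ over the sphere in $\mathbb R^4$ of radius $\sqrt\lambda$ centered at a unit vector. The distributional Laplacian of $|v|^{-1}$ on $\mathbb R^4$ is $-|v|^{-3}<0$, so the mean is strictly decreasing in the radius. The formula also gives continuity, the two limits, the expansion $\phi(\lambda)=1-\lambda/8+O(\lambda^2)$, and the value $\phi(1)=8/(3\pi)$. The remaining claims follow, since $2/3<64/(9\pi^2)<3/4$. ∎

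By (4) and Proposition 2.3(2), each limit POVM has the form
$$km_i=a_i=\bar\omega^{-1/2}\omega_i\,\bar\omega^{-1/2},$$
where $\omega_1,\dots,\omega_k$ are free with law $\mu_\lambda$, and $\bar\omega=\frac1k\sum_i\omega_i$ has law $\mu_c$. It is balanced by symmetry. The law of $m_i$ is computed in [HJN20, Proposition 6.2], and its variance gives
$$\operatorname{tr}(a_i-1)^2=(k-1)c.\tag{14}$$

**Lemma 5.2.** *Suppose that $\lambda\le\Lambda$ and $c\le1/2$. Then for $t\in[0,1]$, with $C$ depending only on $\Lambda$,*
$$\|a_i-\omega_i\|\le C\sqrt c,\qquad b(m^{(t)})\le C\sqrt\lambda,\qquad \eta(m^{(t)})\le Cc^{1/4},$$
*and $|D(m^{(t)})-1+\Phi(\lambda,t)^2|\le Cc^{1/4}$.*

*Proof.* The supports of $\mu_\lambda$ and $\mu_c$ give
$$\|\omega_i-1\|\le2\sqrt\lambda+\lambda,\qquad \|\bar\omega^{-1/2}-1\|\le\frac{\sqrt c}{1-\sqrt c}.$$
These imply the first two bounds. Positive operators satisfy $\|\sqrt X-\sqrt Y\|\le\|X-Y\|^{1/2}$. Hence, for $p\in\{1/2,1\}$,
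$$\|(ta_i+1-t)^p-(t\omega_i+1-t)^p\|\le Cc^{1/4}.$$
This proves the estimate on $D$. It also allows us to replace $a_i$ by $\omega_i$ when estimating $\eta$. The centered parts of the elements $(t\omega_i+1-t)^p$ are free and have norm at most $C\sqrt\lambda$. By (6), any partial sum of them, divided by $k$, has norm at most $C\sqrt{\lambda/k}=C\sqrt c$. ∎

### 5.2. The threshold and the compatibility degree

**Theorem 5.3.** *For every $\varepsilon\in(0,1)$ there is $N$ with the following property. Fix $g,k\ge2$ with $\max(g,k)\ge N$, and fix $c\in(0,1)$. Then, with probability tending to $1$ as $d\to\infty$ and $d/(kn)\to c$:*

1. *if $(k-1)c\ge(1+\varepsilon)\lambda_g$, the $g$ independent induced POVMs are incompatible;*
2. *if $(k-1)c\le(1-\varepsilon)\lambda_g$, they satisfy $\tau\ge1-\varepsilon$;*
3. *if $(k-1)c\le(1-\varepsilon)\min(1,\lambda_g)$, they are compatible.*

*Proof.* The restriction of a Haar isometry to a fixed subspace is again Haar, and compressing a joint measurement gives a joint measurement. So, for fixed $k$ and $n$, the compatibility degree is stochastically non-increasing in $d$. It therefore suffices to treat the case of equality in each of the three hypotheses.

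In these cases, Lemma 5.1 gives $\lambda=ck\le4\lambda_g\le C/g$ with an absolute constant $C$. Thus $c\to0$ as $\max(g,k)\to\infty$. By Lemma 5.2, $g\,b(m)^2$ stays bounded and $\eta(m)\to0$.

Suppose that one of the assertions fails along a sequence with $\max(g,k)\to\infty$. After passing to a subsequence, we are in one of two cases.

*Case 1: $g$ is constant and $k\to\infty$.* The number $\nu=(k-1)c$ is constant and $\lambda\to\nu$. By Lemma 5.2,
$$gD(m)\to g\big(1-\phi(\nu)^2\big).$$
This limit exceeds $1$ if $\nu>\lambda_g$ and is less than $1$ if $\nu<\lambda_g$. For the third assertion we have $\nu<1$, and so $a_i\ge(1-\sqrt\nu)^2-o(1)$.

*Case 2: $g\to\infty$.* Now $\|a_i-1\|=O(g^{-1/2})$, uniformly in $k$. A Taylor expansion of the square root and (14) give
$$gD(m)=\frac{g(k-1)c}4+O(g^{-1/2}).$$
Since $g\lambda_g\to4$, this tends to $1+\varepsilon$ for the first assertion and to $1-\varepsilon$ for the other two. Also $a_i\ge1/2$ eventually.

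In both cases, Proposition 3.4 gives the first assertion far enough along the sequence. Theorem 4.3 applies with fixed $\delta$ and $K$, and gives the other two because $\eta(m)\to0$. This is a contradiction. ∎

The function $t\mapsto\Phi(\lambda,t)$ is strictly concave and attains its maximum $1$ at $t=0$. It is therefore strictly decreasing. Define
$$t_g(\lambda)=\max\big\{t\in[0,1]:\Phi(\lambda,t)^2\ge1-1/g\big\}.$$
Then $t_g(\lambda)=1$ if and only if $\lambda\le\lambda_g$.

**Theorem 5.4.** *Fix $g\ge2$, $\lambda>0$ and $\varepsilon>0$. For every sufficiently large fixed $k$, the $g$ independent induced POVMs with $d/n\to\lambda$ satisfy*
$$\mathbf P\big(|\tau(M_1,\dots,M_g)-t_g(\lambda)|\le\varepsilon\big)\xrightarrow[d\to\infty]{}1.$$

*Proof.* By Lemma 5.2, $gD(m^{(t)})\to g(1-\Phi(\lambda,t)^2)$ as $k\to\infty$.

If $t_g(\lambda)<t\le1$, this limit exceeds $1$. For large $k$, Proposition 3.4 applied to $M^{(t)}$ gives $\limsup_d\tau(M)\le t$ almost surely.

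If $0\le t<t_g(\lambda)$, the limit is less than $1$. For large $k$, Theorem 4.3 and Lemma 5.2 give $\liminf_d\tau(M)\ge t(1-Ck^{-1/8})$ almost surely, with $C$ independent of $k$.

Taking $t$ close to $t_g(\lambda)$ in these bounds, and using $\tau\le1$, proves the theorem. ∎

**Remark 5.5.** Fix $g\ge4$ and $\lambda\in(\lambda_{g+1},\lambda_g)$, and let $k$ be large. Sample any fixed number of independent induced POVMs with $d/n\to\lambda$. By Theorem 5.3, with high probability every $g$ of them are compatible and no $g+1$ of them are. This pattern, usually exhibited by special constructions, is thus generic in an open range of parameters.

### 5.3. Comparison to previous work

Let $k\to\infty$ with $g$ fixed. The witness of [BLN25, Proposition 6.1] proves incompatibility for $\lambda>4g/(g-1)^2$. The noise content criterion proves compatibility for $\lambda<(1-\sqrt{1-1/g})^2$. For $g=2$, the Jordan product criterion extends this to $\lambda<3-2\sqrt2$; see [HJN20, Section 7] and [BLN25, Section 6]. The table compares these bounds with ours, using rounded values.

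| $g$ | Compatible below (earlier) | Compatible below (here) | $\tau\to1$ below, incompatible above (here) | Incompatible above (earlier) |
|---|---|---|---|---|
| 2 | 0.172 | 1 | 1.69 | 8 |
| 3 | 0.034 | 1 | 1.14 | 3 |
| 4 | 0.018 | 0.91 | 0.91 | 1.78 |

Now let $g\to\infty$ with $k=2$. The bounds in [BLN25, Section 6] place the critical value of $c$ between $1/(4g^2)$ and $4/g$, asymptotically. Theorem 5.3 shows that the upper bound is sharp, including its constant. For general $k$, the critical value is asymptotic to $4/((k-1)g)$, uniformly in $k$.

## 6. Conclusion and outlook

A total disturbance above one rules out compatibility for a fixed number of randomly rotated measurements with subexponentially many outcomes. For strongly asymptotically free, balanced measurements of bounded amplitude and small coarseness, it is the only obstruction, up to a small amount of noise. Several questions remain open.

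- For $g=2,3$ and $1\le\lambda<\lambda_g$, the limit effects are not invertible. We have shown that the noise needed for compatibility vanishes as $k\to\infty$, but not that it is zero for large $k$. A proof would require a version of Lemma 4.1 that respects the supports of the effects.
- In an unbalanced POVM, different outcomes cause different amounts of disturbance. One may expect a criterion that involves a coupling of the outcomes.
- In the converse, $g$ and $k$ are fixed before $d\to\infty$. It would be useful to know how fast they may grow with the dimension.
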